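# Minimum-Phase Filtering of Compressible Sequences: A Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the compressibility of an infinite sequence, in the sense of Amini, Unser, and Marvasti, survives a causal filter with a causal inverse, started from rest. We consider minimum-phase filters whose log-magnitude response has modulus of continuity $O(\omega)$, and sequences in which any fixed fraction $r<1$ of the $\ell_2$ norm of the first $n$ samples lies in $O(k(n))$ terms. Here $k(n)$ is nondecreasing and $k(n)/n$ decreases to zero. All outputs are $\ell_2$-compressible if and only if $\int_{1/n}^{k(n)/n}\omega(t)\,dt/t\to0$. The test is sharp both for binary inputs and for stationary ergodic inputs, whereas i.i.d. inputs need no continuity at all. When $\omega$ violates the Dini condition, a filter with almost constant gain maps a compressible stationary $\alpha$-stable sequence to one that is $\ell_p$-compressible for no $p$. Finally, boundedness of a filter and its inverse on $\ell_p$ guarantees that $\ell_p$-compressibility is preserved exactly when $p\le1$ or $p>2$.**

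***Index Terms*—Compressible sequence, Dini condition, innovation, minimum-phase filter, stable law.**

## I. Introduction

A signal is often modeled as the output of a causal filter driven by an innovation sequence. When the filter also has a causal and stable inverse, it is minimum phase and is determined, up to sign, by its magnitude response. Sparsity is usually assumed on one side of this filter and used on the other.

Amini, Unser, and Marvasti [1] call an infinite sequence $\ell_p$-compressible if $o(n)$ of its first $n$ samples carry almost all of their $\ell_p$ norm. They prove that heavy-tailed i.i.d. sequences have this property, and they propose to judge a signal by its innovation. Since linear maps preserve the index of a stable law, they also suggest that compressibility does not depend on the domain in which it is tested [1, Sec. IV-F].

The classification for a fixed domain has since been completed. An i.i.d. sequence is $\ell_p$-compressible exactly when its $p$th moment is infinite, as shown by Gribonval, Cevher, and Davies [2]. Silva and Derpich [3] extended this to ergodic sequences, and Silva [4] treated asymptotically mean stationary ones. Rational filters have been studied for dimension-based measures of compressibility [5]. These results do not tell us which filters preserve the property defined in [1].

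Some restriction is needed, since an integrator turns an impulse into a constant. The question is of interest for well-conditioned filters, which nearly preserve the energy of every truncation. We answer it in terms of the modulus of continuity $\omega$ of the log-magnitude response. For all $k$ above an absolute constant, the worst relative $\ell_2$ error in approximating a filtered $k$-sparse vector by $kD$ terms is, up to constant factors,

$$\min\Big\{1,\ \int_{1/(2kD)}^{1/D}\frac{\omega(t)}{t}\,dt\Big\}.$$

This leads to a necessary and sufficient test for infinite sequences. We then show that the suggestion of [1] is correct in $\ell_2$ for i.i.d. inputs, but can fail for ergodic inputs and for stationary stable inputs.

The closest analytic results concern spectral factorization. It is classical that a Dini-continuous log-magnitude gives a continuous phase, while a merely continuous one need not [6], [7]. The positive half of Corollary 1 below also follows from this fact. A discontinuity alone, however, does not spread sparse vectors; the Hilbert transform is an example. Our construction places a copy of the classical bounded sine series with large conjugate at each root of unity of prime order, with signs given by the Legendre symbol. Testing a multiplier on an arithmetic progression of frequencies is an idea used by Lebedev and Olevskii [8]. The example for $1<p<2$ is in the spirit of the Rudin–Shapiro multipliers of Figà-Talamanca and Gaudry [9].

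## II. Filtered Deterministic Sequences

### A. Definitions and Notations

Sequences are real and indexed by $i\ge0$. We write $x^n$ for $(x_0,\dots,x_{n-1},0,\dots)$. The symbol $\|\cdot\|$ denotes both the $\ell_2$ norm and the $L^2(dt/2\pi)$ norm on the unit circle $z=e^{it}$. The $\ell_p$ error of the best $k$-term approximation of $v$ is $e_k(v)_p$, and $e_k(v)=e_k(v)_2$.

*Definition 1 ([1]):* For $0<p<\infty$ and $0\le r<1$, let

$$\kappa_p(r;v)=\min\{k:\ e_k(v)_p^p\le(1-r^p)\|v\|_p^p\}.$$

The sequence $x$ is *$\ell_p$-compressible* if $\kappa_p(r;x^n)=o(n)$ for every $r<1$.

An $\ell_p$-compressible sequence is $\ell_q$-compressible for all $q\ge p$ [1, Lemma 1].

*Definition 2:* Let $u$ be a bounded, even, real function on the circle, with Fourier coefficients $\hat u_j$. Put

$$F_u(z)=\hat u_0+2\sum_{j\ge1}\hat u_jz^j,\qquad H(z)=e^{F_u(z)}=\sum_{j\ge0}h_jz^j .$$

We call $H$ a *regular filter*. It is the minimum-phase filter with $\log|H|=u$. Its output is $y=h*x$, that is, $y_i=\sum_{j=0}^i h_{i-j}x_j$.

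The inverse filter corresponds to $-u$. Since both are causal,

$$e^{-\|u\|_\infty}\|x^n\|\le\|y^n\|\le e^{\|u\|_\infty}\|x^n\|\quad\text{for all } n. \tag{1}$$

We shall also use

$$\|F_u\|\le\sqrt2\,\|u\|_\infty,\qquad |e^a-e^b|\le e^{\max(\operatorname{Re}a,\operatorname{Re}b)}|a-b|. \tag{2}$$

*Definition 3:* A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Let

$$[u]_\omega=\sup_{t\ne t'}\frac{|u(t)-u(t')|}{\omega(|t-t'|)},$$

and let $\mathcal H_\omega$ be the class of regular filters with $[u]_\omega<\infty$. For $k,D\ge1$, define

$$\Omega(k,D)=\int_{1/(2kD)}^{1/D}\frac{\omega(t)}t\,dt=\int_1^{2k}\omega\Big(\frac1{sD}\Big)\frac{ds}s .$$

The class $\mathcal H_\omega$ is closed under inversion, so either $x$ or $y$ may be regarded as the innovation. The function $\Omega$ is nondecreasing in $k$ and nonincreasing in $D$. Since $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing,

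$$\Omega(k,D)\ge\tfrac12\,\omega(1/D),\qquad \Omega(k,D)\ge\omega\big(1/(2kD)\big)\log(2k), \tag{3}$$

and, for $\lambda\ge1$,

$$\Omega(k,D)\le\lambda\,\Omega(k,\lambda D),\qquad \Omega(\lambda k,D)\le(1+\log_2\lambda)\,\Omega(k,D). \tag{4}$$

The *comb of period $D$* is the indicator sequence of the multiples of $D$. A prime is *admissible* if it is congruent to $3$ modulo $4$. By the prime number theorem for progressions [10], there is an absolute constant $B$ such that every interval $[s,Bs]$, $s\ge1$, contains an admissible prime.

### B. Results

Our basic filter turns a comb, by a prescribed angle, toward a flat sequence. It is constructed in Appendix A.

*Lemma 1:* Let $D$ be an admissible prime with Legendre symbol $\chi$. Let $M\ge1$ be an integer and $0<\theta\le\pi/2$. There is a real polynomial $F$ with $F(0)=0$ whose real part $u$ on the circle satisfies

$$[u]_\omega\le\frac{28\,\theta}{\Omega(M,D)},\qquad \|u\|_\infty\le\frac{8\,\theta\,\omega(1/D)}{\Omega(M,D)}. \tag{5}$$

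The response of $e^F$ to the comb of period $D$ is $q+\rho$, where $\|\rho\|\le C_0\theta\sqrt M$ for an absolute constant $C_0$, and

$$q_j=\cos\theta\cdot\mathbf 1_{\{D\mid j\}}+\frac{\chi(j)\sin\theta}{\sqrt D}+\frac{1-\cos\theta}{D}. \tag{6}$$

If $D\nmid j$, then $|q_j|\ge(D^{-1/2}-D^{-1})\sin\theta\ge\theta/(4\sqrt D)$. After at most $kD/3$ of the first $kD$ samples are removed, at least $kD/3$ such samples remain. Hence there is an absolute integer $k_0$ such that the first $kD$ samples $w$ of the response satisfy

$$e_{\lfloor kD/3\rfloor}(w)\ge\frac{\theta\sqrt k}{4\sqrt3}-C_0\theta\sqrt M\ge\frac{\theta\sqrt k}{10}\qquad(k\ge k_0M). \tag{7}$$

*Theorem 1:* For integers $k,D\ge1$, let $E(k,D)$ be the supremum of $e_{kD}(h*v)/\|v\|$ over all regular filters with $\hat u_0=0$ and $[u]_\omega\le1$, and all $v\ne0$ with at most $k$ nonzero entries. Then

$$E(k,D)\le C\min\{1,\Omega(k,D)\},$$

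where $C$ depends only on $\omega(\pi)$. If $k\ge k_0$, then also $E(k,D)\ge c\min\{1,\Omega(k,D)\}$, with an absolute constant $c>0$.

*Proof:* We begin with the upper bound and write $\Omega=\Omega(k,D)$. Since $\|u\|_\infty\le\omega(\pi)$, we have $E(k,D)\le C$.

Let $V_du$ be the de la Vallée Poussin mean, which keeps the frequencies $|j|\le d$ and removes those with $|j|\ge2d$. Put $G_d=F_{V_du}$. We have $\|V_du\|_\infty\le3\|u\|_\infty$ and, by Jackson's theorem [6], $\|u-V_du\|_\infty\le C\omega(1/d)$.

The frequencies of $V_{2d}u-V_du$ satisfy $d<|j|<4d$. The positive ones are extracted by the trapezoidal multiplier that equals $1$ on $[d,4d]$ and vanishes outside $[0,5d]$. Its kernel has bounded $L^1$ norm, so

$$\|G_{2d}-G_d\|_\infty\le C\omega(1/d),\qquad\|G_1\|_\infty\le C\omega(1). \tag{8}$$

Choose powers of two $d,d'$ with $d\le D<2d$ and $kD\le d'<2kD$. We treat separately the three terms in

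$$F_u=G_d+(G_{d'}-G_d)+(F_u-G_{d'}).$$

*Low degrees.* For $2^j\le d$ we have $2^j\omega(2^{-j})\le d\,\omega(1/d)$. Bernstein's inequality and (8) bound the derivatives with respect to $t$:

$$\|G_d''\|_\infty\le C\sum_{2^j\le d}4^j\omega(2^{-j})\le Cd^2\omega(1/d),$$

$$\|G_d'\|_\infty\le C\sum_{2^j\le d}2^{j/2}\big(\omega(1)\,d\,\omega(1/d)\big)^{1/2}\le Cd\,\omega(1/d)^{1/2}.$$

Since $\operatorname{Re}G_d$ is bounded, $\|(e^{G_d})''\|_\infty\le Cd^2\omega(1/d)$. Convolution with a Jackson kernel gives a real polynomial $Q(z)$ of degree less than $D$ such that

$$\|e^{G_d}-Q\|_\infty\le C\omega(1/d)\le C\Omega.$$

*Middle degrees.* By (8) and the concavity of $\omega$,

$$\|G_{d'}-G_d\|_\infty\le C\sum_{d\le2^j<d'}\omega(2^{-j})\le C\int_{1/(2kD)}^{2/D}\frac{\omega(t)}t\,dt\le C\Omega .$$

*High degrees.* The function $G=F_u-G_{d'}$ vanishes at $0$ and satisfies $|\operatorname{Re}G|\le\eta$, where $\eta=C\omega(1/(2kD))$. Zygmund's inequality for conjugate functions [6] gives

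$$\int e^{|\operatorname{Im}G|/\eta}\,\frac{dt}{2\pi}\le\frac2{\cos1}<4.$$

Normalize $\|v\|=1$, and let $\mu$ be the probability measure $|\sum_jv_je^{ijt}|^2\,dt/2\pi$. Its density is at most $k$, by the Cauchy–Schwarz inequality. Therefore

$$\mu(|\operatorname{Im}G|>\eta s)\le\min\{1,4ke^{-s}\}.$$

Integrating and using (3), we get $\|G\|_{L^2(\mu)}\le C\eta\log(2k)\le C\Omega$.

These three estimates and (2) give $\|H-Q\|_{L^2(\mu)}\le C\Omega$. The output of $Q$ on $v$ has at most $kD$ nonzero entries, which proves the upper bound.

For the lower bound, take an admissible prime $D'\in[3D,3BD]$ and put

$$M=\lfloor k/k_0\rfloor,\qquad\theta=\min\{\pi/2,\ \Omega(M,D')/28\}.$$

The filter of Lemma 1 then has $[u]_\omega\le1$ and $\hat u_0=0$. Let $v$ consist of the first $k$ teeth of the comb of period $D'$. Causality and (7) give $E(k,D)\ge\theta/10$. By (4), $\Omega(M,D')\ge c\,\Omega(k,D)$. ∎

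For an infinite sequence, a single filter must spread infinitely many combs. The next two lemmas provide such a filter.

*Lemma 2:* Suppose that $\omega(t)/t\to\infty$ as $t\to0$. Let $u_1,u_2,\dots$ be trigonometric polynomials with $[u_l]_\omega\le A$. There are numbers $\delta_l>0$, depending only on $\omega$ and $u_1,\dots,u_{l-1}$, with the following property. If $\|u_l\|_\infty\le\delta_l$ for all $l$, then $\sum u_l$ converges uniformly and $[\sum u_l]_\omega\le A+1$.

*Proof:* Put $\tau_0=\pi$. Choose $0<\tau_l<\tau_{l-1}/2$ such that $\tau\|u_l'\|_\infty\le2^{-l}\omega(\tau)$ for $\tau\le\tau_l$, and put $\delta_l=2^{-l-1}\omega(\tau_{l-1})$. An increment of $u_l$ over a distance $\tau$ is then at most $2^{-l}\omega(\tau)$, unless $\tau_l<\tau<\tau_{l-1}$. For each $\tau$, this exception occurs for at most one $l$. ∎

*Lemma 3:* Let $D_l\to\infty$ be admissible primes, and let $k_l$ be positive integers with $\inf_l\Omega(k_l,D_l)>0$. Let $0<\varepsilon\le1/100$. There is a filter in $\mathcal H_\omega$ with $\|u\|_\infty\le\varepsilon$ such that, for infinitely many $l$, the first $k_lD_l$ samples $w$ of its response to the comb of period $D_l$ satisfy

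$$e_{\lfloor k_lD_l/3\rfloor}(w)\ge\sqrt{k_l}/10. \tag{9}$$

*Proof:* The hypothesis forces $k_l\to\infty$ and $\omega(t)/t\to\infty$. Let $F_l$ and $u_l$ be given by Lemma 1 with $D=D_l$, $M=\lfloor k_l/k_0\rfloor$, and $\theta=\pi/2$. By (4) and (5), $[u_l]_\omega$ is bounded and $\|u_l\|_\infty\to0$.

Pass to a subsequence for which Lemma 2 applies and

$$\sum_l\|u_l\|_\infty\le\varepsilon,\qquad\sum_{j>l}\|u_j\|_\infty\le\frac{\varepsilon}{\sqrt{k_l}},\qquad \max_{j<l}\deg F_j<D_l .$$

Put $u=\sum u_l$ and $X(z)=\sum_{j<k_l}z^{jD_l}$. The shifts of $\sum_{j<l}F_j$ by multiples of $D_l$ do not overlap, and $\|X\|_\infty=k_l$. Hence (2) gives

$$\|(H-e^{F_l})X\|\le e^\varepsilon\Big(\sqrt{k_l}\,\Big\|\sum_{j<l}F_j\Big\|+k_l\Big\|\sum_{j>l}F_j\Big\|\Big)\le3\varepsilon\sqrt{k_l}.$$

Since $\pi/20-3\varepsilon>1/10$, (9) follows from (7). ∎

We can now state the test. The choice $K(n)=n$ is the question of $\ell_2$-compressibility.

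*Theorem 2:* Let $1\le k(n)\le K(n)\le n$, where $k(n)$ is nondecreasing, $k(n)/n$ is nonincreasing, and $K(n)/k(n)\to\infty$. The following are equivalent.

1) As $n\to\infty$,
$$I(n):=\int_{1/K(n)}^{k(n)/K(n)}\frac{\omega(t)}t\,dt\to0. \tag{10}$$
2) For every filter in $\mathcal H_\omega$ and every $x$ with $\kappa_2(r;x^n)=O(k(n))$ for all $r<1$, we have $\kappa_2(r;y^n)=o(K(n))$ for all $r<1$.

If (10) fails, there is a counterexample to 2) in which $\|u\|_\infty$ is arbitrarily small and $x$ is a $\{0,1\}$-valued sequence with $O(k(n))$ ones among its first $n$ samples.

*Proof:* Assume (10) and fix $\eta\in(0,1)$. For some constant $C_\eta$, the $k'=\lceil C_\eta k(n)\rceil$ largest entries approximate $x^n$ to within $\eta\|x^n\|$. Put $D=\lfloor\eta K(n)/k'\rfloor$, which tends to infinity. The limits of integration in $\Omega(k',D)$ are within constant factors of those in (10), so

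$$\Omega(k',D)\le I(n)+O(\omega(1/D))\to0.$$

Remove the constant gain $e^{\hat u_0}$ and apply Theorem 1 with a multiple of $\omega$. Together with (1), this gives

$$e_{k'D}(y^n)\le(C\eta+o(1))\|y^n\|,$$

where $C$ does not depend on $\eta$. Since $k'D\le\eta K(n)$ and $\eta$ is arbitrary, 2) follows.

Conversely, suppose that $I(n_l)\ge c>0$ for some $n_l\to\infty$. Put $k_l=\lfloor k(n_l)\rfloor$ and choose admissible primes with

$$\frac{K(n_l)}{2Bk(n_l)}\le D_l\le\frac{K(n_l)}{2k(n_l)}. \tag{11}$$

By (4), $\Omega(k_l,D_l)\ge c/2$. Take the filter of Lemma 3. Keep a subsequence on which (9) holds, $n_l\ge2n_{l-1}$, and $\sum_{j<l}k_j=o(k_l)$.

Let $x$ equal $1$ at the points $n_l-jD_l$, for $1\le j\le k_l$ and all $l$, and $0$ elsewhere. The $l$th group of ones lies in $[n_l/2,n_l)$, and $k(n)\ge k_l/2$ for $n\ge n_l/2$. Thus $x^n$ contains $O(k(n))$ ones.

The earlier groups contribute $o(\sqrt{k_l})$ in norm to $y^{n_l}$. For large $l$, we have $\|y^{n_l}\|\le2\sqrt{k_l}$, and (9) gives

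$$e_{\lfloor k_lD_l/3\rfloor}(y^{n_l})>\|y^{n_l}\|/30.$$

Since $k_lD_l\ge K(n_l)/(4B)$, statement 2) fails. ∎

*Corollary 1:* Every filter in $\mathcal H_\omega$ preserves $\ell_2$-compressibility if and only if $\omega$ satisfies the Dini condition $\int_0^1\omega(t)\,dt/t<\infty$. In that case, for each filter and each $r<1$, there are $r'<1$ and $D$ such that $\kappa_2(r;y^n)\le D\,\kappa_2(r';x^n)$ for all $x$ and $n$.

*Proof:* Under the Dini condition, $\sup_k\Omega(k,D)\to0$ as $D\to\infty$, so the inequality follows from Theorem 1 and (1). Otherwise, choose admissible $D_l\to\infty$ and $k_l$ with $\Omega(k_l,D_l)\ge1$, and repeat the preceding construction with $n_l=2k_lD_l$. The ones in $x$ have density zero, while $y$ is not $\ell_2$-compressible. ∎

## III. Filtered Random Sequences

### A. Definitions and Notations

*Definition 4:* A random sequence is *$\ell_p$-compressible in probability* if $\kappa_p(r;x^n)/n\to0$ in probability for every $r<1$.

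For i.i.d. sequences, this is Definition 6 of [1]. We also apply Definition 1 to individual sample paths. Filters are deterministic and, as before, start from rest.

### B. Main Results

For independent samples, no continuity of the magnitude response is needed.

*Theorem 3:* Let $x$ be i.i.d. and nonconstant, and let $H$ be any regular filter. Then $y$ is $\ell_2$-compressible in probability if and only if $x$ is, that is, if and only if $\mathbb E x_0^2=\infty$.

*Proof:* For $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$\|v\|_1\le\sqrt K\,\|v\|+\sqrt n\,e_K(v). \tag{12}$$

Suppose that $\mathbb Ex_0^2=\infty$. By the law of large numbers, the samples below any fixed level carry a vanishing fraction of the energy. Hence $x$ is almost surely $\ell_2$-compressible, as in [2]. Write $x^n=a+w$, where $a$ is constant on $[0,n)$ and $w$ has sum zero. By (12), $\|a\|=o(\|x^n\|)$.

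Given the unordered sample, $w$ is a uniformly permuted centered vector. Its covariance is at most $\|x^n\|^2/(n-1)$ times the identity. Let $g$ be $h$ with its first $D$ taps set to zero. The conditional mean of $\|g*w\|^2$ is then at most $2\|g\|^2\|x^n\|^2$. Moreover, $\|g*a\|=o(\|x^n\|)$, since convolution with $g$ is bounded on $\ell_2$.

As $D\to\infty$, we have $\|g\|\to0$. Thus, with arbitrarily high probability and arbitrarily small relative error, $y^n$ is the output of a fixed finite filter when $n$ is large. Such a filter multiplies the number of terms by at most $D$, so $y$ is compressible in probability.

Suppose now that $\mathbb Ex_0^2<\infty$. Conditioning on the past gives $\mathbb E|y_i|\ge h_0\inf_c\mathbb E|x_0-c|>0$, while $\mathbb E\|y^n\|^2=O(n)$. If $y$ were compressible in probability, (12) would give $\|y^n\|_1/n\to0$ in probability. This quantity is bounded in $L^2$, so its mean would also tend to zero, a contradiction. The identity filter gives the statement for $x$. ∎

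The moment criterion extends from i.i.d. to ergodic sequences [3], but Theorem 3 does not. For ergodic inputs, the test (10) is again exact.

*Theorem 4:* In the setting of Theorem 2, let $K(n)=n$ and suppose that (10) fails. There are a filter in $\mathcal H_\omega$, with $\|u\|_\infty$ arbitrarily small, and a stationary ergodic sequence $x$ with the following properties. Almost surely, $\kappa_2(r;x^n)=O(k(n))$ for all $r<1$, and $y$ is not $\ell_2$-compressible.

*Proof:* Take $n_l,k_l,D_l$ and the filter from the proof of Theorem 2, keeping a subsequence with $D_{l+1}>16n_l$. Choose one prime in each interval $(2^j,2^{j+1})$, $j\ge1$. Delete those that lie in some $(D_l,4n_l]$, and add the primes $D_l$. Call the resulting set $\mathcal N$, and let $N^+$ be the successor of $N$ in it. Then

- $D_l^+\le16n_l$, and $N^+\le4N$ for every other $N\in\mathcal N$;
- $\sum_{N\in\mathcal N,\,N>s}1/N=O(1/s)$.

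Let $U_N$ be independent uniform residues modulo $N$, and define

$$x_i=\sum_{N\in\mathcal N}A_N\mathbf 1_{\{i\equiv U_N\ (\mathrm{mod}\ N)\}},\qquad A_N=NN^+\Big(1+\sum_{N'<N}A_{N'}\Big).$$

Almost surely, each sum has finitely many nonzero terms. The sequence is a factor of the rotation by $(1,1,\dots)$ on $\prod_N\mathbb Z_N$, which is ergodic by the Chinese remainder theorem.

Given a large $n$, let $N$ be the largest period with a tooth in $[0,n)$. Then $n<N^+$, so the smaller periods contribute at most $A_N/N$ in norm to $x^n$. Up to a vanishing relative error, $x^n$ therefore has at most $n/N+1$ nonzero entries. This number is at most $5$ unless $N=D_l$ for some $l$. In that case $n<16n_l$, and (11) gives

$$n/D_l\le2Bn\,k(n_l)/n_l=O(k(n)).$$

Let $E_l$ be the event that no period larger than $D_l$ has a tooth in $[0,n_l)$. Its probability is $\prod_{N>4n_l}(1-n_l/N)$, which is bounded away from zero. By Kolmogorov's zero–one law, infinitely many $E_l$ occur almost surely.

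On $E_l$, the vector $x^{n_l}/A_{D_l}$ is a comb of period $D_l$, delayed by less than $D_l$, up to an error of norm at most $1/D_l$. It has between $k_l$ and $O(k_l)$ teeth, and $(k_l+1)D_l\le n_l$. By (9), every $\lfloor k_lD_l/3\rfloor$-term approximation of $y^{n_l}$ has relative error bounded away from zero. Since $k_lD_l\ge n_l/(4B)$, the output is not $\ell_2$-compressible. ∎

We next turn to the stable sequences of [1, Sec. IV-F]. Here compressibility can be lost for all exponents at once, although the stability index is unchanged.

*Theorem 5:* Suppose that $\int_0^1\omega(t)\,dt/t=\infty$, and let $0<\alpha<2$ and $0<\varepsilon\le1$. There are a filter in $\mathcal H_\omega$ with $\|u\|_\infty\le\varepsilon$ and a stationary symmetric $\alpha$-stable sequence $x$ such that, almost surely, $x$ is $\ell_p$-compressible for every $p\ge\alpha$ and $y$ is $\ell_p$-compressible for no $p>0$.

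*Proof:* For a periodic sequence $v$, let $|v|_p^p$ denote the mean of $|v_i|^p$ over a period. Let $\xi^{(l)}$ be independent sequences of periods $D_l$, each having i.i.d. standard symmetric $\alpha$-stable entries within one period. We take

$$x=\sum_lA_l\xi^{(l)},\qquad H=\exp\sum_lF_l.$$

Write $x_{(l)}$ for the $l$th partial sum, and $H_l=\exp(F_1+\dots+F_l)$. Starting from $n_0=1$, we choose the parameters of stage $l$ in the following order.

*Amplitude.* Choose $A_l>0$ so small that, whatever the period, the first $n_{l-1}$ samples of $A_l\xi^{(l)}$ have norm at most $2^{-l}$ with probability at least $1-2^{-l}$. The series for $x$ will then converge almost surely in each coordinate. Its sum is stationary and symmetric $\alpha$-stable.

*Period and filter.* For an admissible prime $D_l$, choose $M_l$ with $\Omega(M_l,D_l)\ge1$, and take $F_l$ from Lemma 1 with $\theta=\pi/2$. Then $[u_l]_\omega\le44$ and $\|u_l\|_\infty\le13\,\omega(1/D_l)$.

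Let $g$ be the impulse response of $H_{l-1}$. It is summable and satisfies $\|g\|\le e$. With $\chi$ the Legendre symbol modulo $D_l$, put

$$w_i=\sum_{j\ge0}g_j\big(\chi(i-j)+D_l^{-1/2}\big).$$

By Weil's bound [10], the mean of any fixed nonempty product of distinct shifts of $\chi$ tends to zero as $D_l\to\infty$. The moments of $w$ therefore tend to those of $\sum_j\pm g_j$ with independent signs, which are bounded by Khintchine's inequality. Also, $|\xi^{(l)}|_\alpha\to\infty$ in probability as $D_l\to\infty$, since the $\alpha$th moment of a stable law is infinite. We can thus take $D_l$ so large that

(a) Lemma 2 applies and $\|u_l\|_\infty\le2^{-l}\varepsilon/n_{l-1}$;

(b) $|w|_{2m}\le3\sqrt{2m}$ for $m=1,\dots,l$;

(c) with probability at least $1-2^{-l}$,
$$A_l|\xi^{(l)}|_\alpha\ge l\,\big(1+D_1\cdots D_{l-1}\|x_{(l-1)}\|_\infty\big).$$

*Observation time.* Since $H_l$ is entire, its response to $x_{(l)}$ is a periodic steady state plus a transient $\rho_l\in\ell_2$. Put

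$$Z_l=\|\rho_l\|+4\|x_{(l)}\|_\infty+3.$$

Choose a multiple $n_l>n_{l-1}$ of $D_l$ such that $Z_l\le n_l^{1/(2l)}$ with probability at least $1-2^{-l}$.

This completes the construction. By (a), $H\in\mathcal H_\omega$ and $\|u\|_\infty\le\varepsilon$. By the Borel–Cantelli lemma, the three events of probability at least $1-2^{-l}$ hold for all large $l$, almost surely.

We first examine the input. By the ergodic theorem, $T(x)=\lim n^{-1}\|x^n\|_\alpha^\alpha$ exists in $[0,\infty]$. Let $x'$ be obtained by changing the sign of every stage except the $l$th. It has the same law as $x$, and

$$A_l^\alpha|\xi^{(l)}|_\alpha^\alpha\le T(x)+T(x').$$

Letting $l\to\infty$ in (c) gives $\mathbb P(T(x)=\infty)\ge1/2$. This event is unaffected by finitely many stages, so it has probability one. The ergodic theorem also shows that the density of $\{i:|x_i|>a\}$ tends to zero as $a\to\infty$. The other samples contribute at most $a^\alpha n=o(\|x^n\|_\alpha^\alpha)$. Hence $x$ is $\ell_\alpha$-compressible, and so $\ell_p$-compressible for all $p\ge\alpha$.

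For the output, put $s_l=A_l|\xi^{(l)}|_2$, which is at least $A_l|\xi^{(l)}|_\alpha$. Write the steady state at stage $l$ as $b+b'$, where $b$ is due to $A_l\xi^{(l)}$ and $b'$ to $x_{(l-1)}$. The sequence $b'$ has period $D_1\cdots D_{l-1}$ and satisfies $|b'|_2\le e\|x_{(l-1)}\|_\infty$. Thus (c) gives $\|b'\|_\infty\le e\,s_l/l$. By (6) and Parseval's identity,

$$b_i=\frac{A_l}{\sqrt{D_l}}\sum_{j=0}^{D_l-1}\xi^{(l)}_jw_{i-j},\qquad |b|_2\ge s_l/e .$$

Condition on the moduli $|\xi_j^{(l)}|$. The inequalities of Khintchine and Jensen bound the conditional mean of $|b|_{2m}^{2m}$ by $(2m)^ms_l^{2m}|w|_{2m}^{2m}$. By (b) and Markov's inequality, there are constants $C_m$ such that the event

$$|b|_{2m}\le C_ms_l\quad\text{for } m=1,\dots,l \tag{13}$$

has probability at least $1/2$. These events are independent for different $l$, so infinitely many occur almost surely.

The difference between $y^{n_l}$ and $(b+b')^{n_l}$ has three sources. The transient contributes at most $\|\rho_l\|$ in norm. By (a) and (2), the later filter stages contribute at most

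$$\|H-H_l\|\,n_l\|x_{(l)}\|_\infty\le4\|x_{(l)}\|_\infty.$$

The later input stages contribute at most $3$. The total is at most $Z_l\le n_l^{1/(2l)}$, which also bounds the $\ell_p$ norm of the difference for $p\ge2$.

Fix an integer $m\ge2$, and recall that $s_l\ge l$. For large $l$ satisfying (13), we obtain

$$n_l^{-1/m}\|y^{n_l}\|_m\ge s_l/4,\qquad n_l^{-1/(2m)}\|y^{n_l}\|_{2m}\le(C_m+1)s_l .$$

By the Cauchy–Schwarz inequality, any $K$ samples carry at most the fraction $(4C_m+4)^m\sqrt{K/n_l}$ of $\|y^{n_l}\|_m^m$. Thus $y$ is not $\ell_m$-compressible, nor $\ell_p$-compressible for any $p\le m$. Since $m$ is arbitrary, the proof is complete. ∎

## IV. Discussion

### A. Logarithmic Moduli

Let $\omega(t)=(\log(1/t))^{-\gamma}$ near zero. The integral in (10) becomes $\int_{\log(K/k)}^{\log K}s^{-\gamma}\,ds$, which gives Table I.

**TABLE I. Exact conditions under the hypotheses of Theorem 2**

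| Exponent | All outputs need $o(K)$ terms | All outputs are $\ell_2$-compressible |
|---|---|---|
| $\gamma>1$ | always | always |
| $\gamma=1$ | $k=K^{o(1)}$ | $k=n^{o(1)}$ |
| $0<\gamma<1$ | $\log k=o((\log K)^\gamma)$ | $\log k=o((\log n)^\gamma)$ |

For $\gamma=1$, a binary sequence with only $O(n^{0.01})$ ones can therefore become $\ell_2$-incompressible.

A bounded $k$ passes the test for every modulus. If $k$ is unbounded, some modulus satisfies $\omega(1/n)\log k(n)\ge1$ for large $n$, and the test with $K(n)=n$ fails. Among the rates in Theorem 2, only a bounded number of terms guarantees a compressible output for every regular filter with continuous magnitude. This is the rate obtained in the proof of [1, Theorem 3].

### B. Effect of p

Call a regular filter *$\ell_p$-stable* if it and its inverse are bounded on $\ell_p$. For such a filter, (1) holds in $\ell_p$ with other constants. The following lemma is proved in Appendix B.

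*Lemma 4:* For each $1<p<2$, some $\ell_p$-stable filter maps a $\{0,1\}$-valued sequence of density zero to a sequence that is not $\ell_p$-compressible.

*Theorem 6:* Let $0<p<\infty$. Every $\ell_p$-stable filter preserves $\ell_p$-compressibility if and only if $p\le1$ or $p>2$.

*Proof:* Corollary 1 and Lemma 4 give counterexamples for $1<p\le2$. For the other exponents, let $v$ have at most $k$ nonzero entries. If $p\le1$, then $h\in\ell_p$ and

$$e_{kD}(h*v)_p^p\le\|v\|_p^p\sum_{j\ge D}|h_j|^p.$$

If $p>2$, the Stechkin inequality $e_K(w)_p\le K^{1/p-1/2}\|w\|$ and Hölder's inequality give

$$e_{kD}(h*v)_p\le e^{\|u\|_\infty}D^{1/p-1/2}\|v\|_p.$$

In both cases the relative error tends to zero as $D\to\infty$, uniformly in $k$. Apply this to the best $k$-term approximation of $x^n$, and use the $\ell_p$ form of (1). ∎

By duality, the filter of Lemma 4 is also stable for the conjugate exponent $p'>2$. The same filter therefore preserves $\ell_{p'}$-compressibility and fails to preserve $\ell_p$-compressibility.

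### C. Scope of the Random Examples

Because the filters start from rest, their outputs need not be stationary. Theorem 4 provides an ergodic input and Theorem 5 a stable one. We do not claim an example that is both ergodic and stable.

## V. Conclusion

A well-conditioned minimum-phase filter does not always carry compressibility between a signal and its innovation. In $\ell_2$, the worst case is governed by one integral, which balances the smoothness of the magnitude response against the number of significant samples. An i.i.d. input removes the need for this condition, while ergodicity or stability of its law does not.

## Appendix A: Proof of Lemma 1

Put $\Phi(s)=s\,\omega(1/(sD))$ for $s>0$, and $\Phi(0)=0$. This function is concave and nondecreasing. The numbers $a_m=\Phi(m)-\Phi(m-1)$, $1\le m\le M$, are therefore nonnegative and nonincreasing. Set $a_{M+1}=0$ and

$$P_0(z)=\sum_{m=1}^M\frac{a_m}m\,z^m .$$

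Summation by parts gives

$$P_0(1)=\frac{\Phi(M)}M+\sum_{m<M}\frac{\Phi(m)}{m(m+1)}\ge\frac12\sum_{m\le M}\frac{\omega(1/(mD))}m\ge\frac{\Omega(M,D)}4. \tag{14}$$

The sums $S_m(s)=\sum_{j\le m}\sin(js)/j$ satisfy $|S_m|\le2$ and $|S_m'|\le m$. The function

$$f(t)=\operatorname{Im}P_0(e^{iDt})=\sum_{m\le M}(a_m-a_{m+1})S_m(Dt)$$

thus obeys $|f|\le2\omega(1/D)$. For $0<\tau=|t-t'|\le1/D$, put $N=\lceil4/(D\tau)\rceil$. Then

$$|f(t)-f(t')|\le D\tau\sum_{m\le M}(a_m-a_{m+1})\min\{N,m\}\le D\tau\,\Phi(N)\le5\omega(\tau).$$

Next, interpolate the Legendre symbol with Fejér kernels:

$$\varphi(t)=\sum_{a=0}^{D-1}\chi(a)\,\Lambda\Big(t-\frac{2\pi a}D\Big),\qquad\Lambda(t)=\Big(\frac{\sin(Dt/2)}{D\sin(t/2)}\Big)^2 .$$

This trigonometric polynomial has degree less than $D$ and satisfies $\varphi(2\pi a/D)=\chi(a)$. The translates of $\Lambda$ sum to one, so $|\varphi|\le1$, and Bernstein's inequality gives $|\varphi'|\le D$. Since $\chi(-1)=-1$, the function $\varphi$ is odd.

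Define

$$P=\frac{\theta P_0}{P_0(1)},\qquad F(e^{it})=i\varphi(t)P(e^{iDt}).$$

All frequencies of $F$ are positive and its coefficients are real. Its real part is $u=-\theta\varphi f/P_0(1)$. An increment of $\varphi f$ over a distance $\tau\le1/D$ is at most

$$2D\tau\,\omega(1/D)+5\omega(\tau)\le7\omega(\tau).$$

Over a larger distance it is at most $4\omega(1/D)\le4\omega(\tau)$. Together with (14), this proves (5).

At the point $e^{2\pi ia/D}$, the function $e^F$ equals $e^{i\theta\chi(a)}$. Let $Q$ be the polynomial of degree less than $D$ with these values. Gauss's formula [10],

$$\sum_a\chi(a)e^{-2\pi iaj/D}=-i\chi(j)\sqrt D,$$

shows that the coefficients of $Q$ are $q_0,\dots,q_{D-1}$ in (6). Moreover, $\|Q-1\|\le\theta$. The response to the comb has transform

$$\frac{e^{F(z)}}{1-z^D}=\frac{Q(z)}{1-z^D}+R(z),\qquad R(z)=\frac{e^{F(z)}-Q(z)}{1-z^D},$$

and $R$ is entire.

To estimate $R$, write $t=(2\pi a+s)/D$ with $|s|\le\pi$. The coefficients of $P$ are nonnegative and sum to $\theta$. Hence $|F|\le\theta$ and

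$$|F(e^{it})-i\theta\chi(a)|\le2\theta\min\{1,M|s|\}.$$

By the discrete Parseval identity,

$$\frac1D\sum_a\big|Q(e^{it})-Q(e^{2\pi ia/D})\big|^2=\sum_{j=1}^{D-1}q_j^2\,|e^{ijs/D}-1|^2\le\theta^2s^2 .$$

Using (2) and $|1-e^{is}|\ge2|s|/\pi$, we conclude that

$$\|R\|^2\le C\theta^2\int_{-\pi}^{\pi}\frac{\min\{1,M^2s^2\}+s^2}{s^2}\,ds\le C_0^2\theta^2M. \qquad∎$$

## Appendix B: Proof of Lemma 4

Put $s=1/p-1/2$. Let $D_l=2^{bl}$, where the integer $b\ge3$ is so large that $\sum_{l\ge1}D_l^{-s}\le1/2$. Let $L_1=1$ and $L_{l+1}=L_lD_l$. We omit the index $l$ from $L$ and $D$ when it is fixed.

Take a nonzero, real, even Schwartz function $\psi$ whose Fourier transform is supported in $1/2<|t|<1$. Put $\psi_l(j)=\psi(j/L)/L$ for $j\in\mathbb Z$. Then $\|\psi_l\|_1\le C$, and the frequency response of $\psi_l$ is $\hat\psi(Lt)$.

The Rudin–Shapiro polynomial $R_l$ has $D$ coefficients $\pm1$ and satisfies $|R_l(z)|^2+|R_l(-z)|^2=2D$ on the circle. Replacing $R_l(z)$ by $R_l(-z)$ if necessary, we may assume that

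$$\int|\hat\psi(t)|^2|R_l(e^{it})|^2\,dt\ge cD. \tag{15}$$

Let $\beta_l$ be the sequence with transform

$$D^{-1/p}R_l(z^L)\,\frac{1+z+\dots+z^{L-1}}L.$$

Let $g_l$ be $\psi_l*\beta_l$ delayed by $L_{l+1}$, and put $g=\sum_lg_l$. The frequency responses of the $g_l$ are $O(D_l^{-s})$ and lie in distinct dyadic bands.

*Boundedness.* Partition $\mathbb Z$ into blocks of length $L_l$, nested as $l$ varies. For $f\in\ell_p(\mathbb Z)$, let $a_J$ be the mean of $|f|$ on a block $J$.

If $f$ is supported in a block $I$ of length $L_{l+1}$, then $\beta_l*f$ has at most $2|I|$ nonzero entries. Hölder's inequality and $|R_l|\le\sqrt{2D}$ give

$$\|\beta_l*f\|_p\le CL^{1/p}\Big(\sum_{J\subset I}a_J^2\Big)^{1/2},$$

where $J$ runs over the blocks of length $L_l$. The outputs of different blocks $I$ have bounded overlap. For general $f$, therefore,

$$\|g_l*f\|_p^p\le C\sum_IL\Big(\sum_{J\subset I}a_J^2\Big)^{p/2}. \tag{16}$$

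Call $J\subset I$ *heavy* if $a_J>D^sa_I$. The other blocks satisfy $\sum a_J^2\le D^{1+s}a_I^2$, so they contribute at most $CD^{-sp/2}\|f\|_p^p$ to (16). Since $p<2$, the heavy blocks contribute at most $C\sum|J|a_J^p$.

Heavy blocks of length $L_j$ cover at most the fraction $D_j^{-s}$ of any larger block. Hence at least half of each heavy block lies outside all smaller heavy blocks, and these portions are disjoint. On such a portion of $J$, the maximal function of $f$ is at least $a_J$. Summing over $l$ and applying the Hardy–Littlewood maximal inequality, we get

$$\sum_l\|g_l*f\|_p^p\le C\|f\|_p^p.$$

The Littlewood–Paley inequality on $\mathbb Z$ [11] now gives

$$\|g*f\|_p\le C\Big\|\Big(\sum_l|g_l*f|^2\Big)^{1/2}\Big\|_p\le C\Big(\sum_l\|g_l*f\|_p^p\Big)^{1/p}\le C\|f\|_p .$$

The restriction $g^-$ of $g$ to negative times is summable. Indeed, $\|\beta_l\|_1\le D_l$, while the $\ell_1$ tail of $\psi_l$ beyond distance $L_{l+1}$ is $O(D_l^{-2})$. Put $h=\delta+\varepsilon(g-g^-)$, where $\delta$ is the unit impulse. For small $\varepsilon>0$, this causal filter satisfies $|H-1|\le1/2$ and is thus regular. The Neumann series shows that it is $\ell_p$-stable.

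*Loss of compressibility.* Let $v_l$ be the indicator of $[L_{l+1},L_{l+1}+L_l)$, and let $x=\sum_lv_l$. This sequence has density zero. Put

$$n=5L_{l+1},\qquad w=g_l*v_l,\qquad W=LD^{1-2/p}.$$

Young's inequality and (15) give

$$\|w\|_\infty\le CD^{-1/p},\qquad\|w\|_{p'}\le CWL^{-1/p},\qquad\|w\|^2\ge cW .$$

By the decay of $\psi$, the part of $w$ outside $[0,n)$ has $\ell_{p'}$ norm $o(WL^{-1/p})$. Also, $\|x^n-v_l\|_p=o(L^{1/p})$, and

$$|\langle(\delta-\varepsilon g^-)*v_l,w\rangle|\le CLD^{-1/p}=o(W).$$

For $j\ne l$, the sequence $g_j*v_l$ is orthogonal to $w$. Consequently,

$$\langle y^n,w\rangle=\varepsilon\|w\|^2+o(W)\ge(c\varepsilon-o(1))W.$$

If $y$ were $\ell_p$-compressible, Hölder's inequality would give $\|y^n\|_1=o(n^{1/p'}\|y^n\|_p)$. Since $\|y^n\|_p=O(L^{1/p})$, this would imply

$$|\langle y^n,w\rangle|\le\|y^n\|_1\|w\|_\infty=o(W),$$

a contradiction. ∎
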